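# Undecidability of Recovery and Convergence Rate for the Frank-Wolfe Algorithm with Exact Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe algorithm with exact line search, run in a large enough $\ell_1$ ball, is known to recover a sparse signal when Tropp's exact recovery coefficient is below 1. We prove that, for every $\delta>0$, no algorithm can decide from rational data whether recovery takes place, even when this coefficient is at most $1+\delta$. Under an additional nonnegativity constraint, it is undecidable whether the convergence is exponential, even for a Gram matrix within $\delta$ of the identity. Under the same constraint and with linearly dependent atoms, the limit cannot even be approximated. For Matching Pursuit, we give a fixed dictionary and support for which the probability of selecting only correct atoms, with Gaussian coefficients, is not computable. Finally, for an open set of incoherent three-atom supports and a large radius, the vertices selected by Frank-Wolfe almost never become periodic.## I. Introduction

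### A. The $m$-Exact-Sparse problem

Let $\Phi=[\varphi_1\cdots\varphi_n]$ be a dictionary of unit vectors, and let $y=\Phi x^*$, where $x^*$ has a support $\Lambda$ of size $m$. The $m$-Exact-Sparse problem asks for an expansion of $y$ with at most $m$ atoms. Cherfaoui, Emiya, Ralaivola and Anthoine [1] approach it by running the Frank-Wolfe algorithm (FW) on

$$\min f(x)=\tfrac12\|y-\Phi x\|^2\quad\text{s.t. }\|x\|_1\le\beta. \tag{1}$$

For $\beta>\|x^*\|_1$, Problem (1) may have many solutions, and recovery depends on the trajectory of the algorithm. The known guarantees involve the coherence and the exact recovery coefficient,

$$\mu=\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|,\qquad \mathrm{ERC}=\max_{i\notin\Lambda}\|\Phi_\Lambda^+\varphi_i\|_1 .$$

We call an atom *wrong* if its index is not in $\Lambda$.

### B. Related work

If $\mathrm{ERC}<1$, and in particular if $m<\frac12(\mu^{-1}+1)$, no wrong atom is selected by Orthogonal Matching Pursuit (OMP) [2], Matching Pursuit (MP) [3] or FW [1]. If also $\|x^*\|_1<\beta$, FW converges exponentially to $x^*$ [1]. The experiments in [1] suggest that the sparsity bound is not necessary, and its tightness is left there as a question. Vogt [4] shows that MP can fail under conditions that suffice for Basis Pursuit.

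For strongly convex objectives, FW converges exponentially to an interior minimizer [5]; see [6] for least squares. On the boundary of a polytope it may zigzag, and its rate is then essentially $1/k$ [7], [8]. One would like checkable necessary and sufficient conditions, both for recovery and for exponential convergence. For recovery by OMP in $m$ steps, running the $m$ steps provides one. We show that FW admits none.

Among the hardness results for other iterative methods, online gradient descent can encode polynomial-space computations [9], and continuous-time replicator dynamics is Turing complete [10]. Block Gauss-Seidel methods may fail to converge effectively on computable functions that are convex in each variable [11]. In our setting the objective is a rational convex quadratic. Chaos in MP was studied by Davis, Mallat and Avellaneda [12], numerically and for a special symmetric dictionary.

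We use several earlier ideas. The view of FW in a large ball as a perturbation of MP appears in [13]. Piecewise affine maps simulate Turing machines [14], numbers can be stored as delays between spikes [15], and symmetric networks can simulate directed ones through decreasing weights [16]. The difficulty here is to realize exact one-way connections in a Gram matrix close to the identity, with timers that withstand the nonlinear terms of FW forever.

### C. Main Results

All results concern exact line search in exact arithmetic. Fix $\delta\in(0,1)$.

**Featured Theorem 1.** *It is undecidable whether FW on Problem (1) converges to $x^*$. This holds for rational instances of a size depending only on $\delta$, in which $x^*$ is the unique sparsest expansion, $\|x^*\|_1\le\delta\beta$, $\mathrm{ERC}\le1+\delta$ and $m\mu\le1+\delta$.*

The value $\mathrm{ERC}=1$ thus separates guaranteed recovery from undecidable recovery. For the next result the constraint set is the simplex $\mathcal T=\{x\ge0:\|x\|_1\le1\}$.

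**Featured Theorem 2.** *For FW on $\mathcal T$, no algorithm distinguishes exponential convergence from a rate that is not $O(k^{-1-\eta})$ for any $\eta>0$, even if $\|\Phi^t\Phi-I\|\le\delta$. If dependent atoms are allowed, no algorithm distinguishes convergence to $x^*$ from convergence to a point at $\ell_1$ distance at least $1-\delta$ from $x^*$.*

Theorems 4 and 5 treat random signals.

### D. Organization of the Paper

Section II describes the algorithms and the halting problem that we use. Section III derives the undecidability theorems from one simulation result and states the results on random signals. The remaining proofs are in the appendices.

## II. MP and FW Algorithms

### A. Matching Pursuit

MP starts from $r_0=y$. It selects an index $i$ maximizing $|\langle\varphi_i,r_k\rangle|$ and sets $r_{k+1}=r_k-\langle\varphi_i,r_k\rangle\varphi_i$. We call $\langle\varphi_i,r_k\rangle$ the *correlation* of the atom. Both MP and FW stop if the residual vanishes.

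### B. Frank-Wolfe

On a polytope containing $0$, FW starts from $x_0=0$ and repeats the following steps, with $r_k=y-\Phi x_k$.

1. Select a vertex $s_k$ maximizing $\langle\Phi s,r_k\rangle$.
2. Choose $\gamma_k\in[0,1]$ minimizing $f(x_k+\gamma(s_k-x_k))$.
3. Set $x_{k+1}=x_k+\gamma_k(s_k-x_k)$.

On Problem (1), this is Algorithm 1 of [1]. It always satisfies $f(x_k)-\min f=O(1/k)$ [17]. Our statements about FW hold for every way of breaking ties.

### C. Instances and the halting problem

By Gaussian elimination and the four-square theorem, a rational positive semidefinite $\nu\times\nu$ matrix is a computable sum of $4\nu$ matrices $cc^t$ with $c$ rational. To specify a rational dictionary, it therefore suffices to give a rational Gram matrix.

Conway [18] proved that there is a finite list of positive fractions for which the following problem is undecidable. Start from a positive integer, and repeatedly multiply by the first fraction that gives an integer. Does the process stop?

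The fraction used depends only on the residue modulo the product $P$ of the denominators. We thus have a set $H\subset\mathbb Z/P$ of halting residues, positive rationals $\alpha_i$ for $i\notin H$, and integer orbits

$$N_0=N,\qquad N_{j+1}=\alpha_iN_j\quad\text{if } N_j\equiv i\notin H .$$

We only consider inputs $N$ whose residue is not in $H$. The set $\mathcal H$ of those whose orbit reaches $H$ is undecidable.

## III. Results: Exact Recovery and Exponential Convergence

The following proposition is proved in Appendix A. Implicit constants may depend on $p$, but not on $\tau$ or $N$.

**Proposition 1.** *There is an integer $m_0$ with the following property. For every $p\ge1$ and every small enough rational $\tau>0$, one can compute from $N$ a rational instance of (1) with $\beta=1$. It has $m=m_0+2p$, a set $\Sigma\subset\Lambda$ of size $2p$, and wrong atoms $\psi_1,\dots,\psi_{2p}$, such that:*

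1. *$\|\Phi_\Lambda^t\Phi_\Lambda-I\|\le\tau$ and $\psi_l=\frac{1+\tau}{2p}\sum_{j\in\Sigma}\varphi_j+\chi_l$. The $\chi_l$ are the vertices of a regular simplex centered at $0$ and orthogonal to $\operatorname{span}\Phi_\Lambda$.*
2. *$x^*$ is positive on $\Lambda$, takes no value more than $p$ times on $\Sigma$, and has $\|x^*\|_1\le\tau$.*
3. *Up to and including the first selection of a wrong atom, if any, the selected correlation $M_k$ is positive, and all correlations on $\Lambda$ are at least $-M_k/(4m)$.*
4. *FW selects a wrong atom if and only if $N\in\mathcal H$. When it first does, $r_k=a\big(\sum_{j\in\Sigma}\varphi_j+O(\tau)\big)$ with $0<a\le\tau$.*

### A. Recovery condition

**Theorem 1.** *For every $\delta\in(0,1)$ there are $m$, $n\le2m$ and rational instances of (1) of this size, computable from $N$, such that $\mathrm{ERC}\le1+\delta$, $m\mu\le1+\delta$, $\|x^*\|_1\le\delta\beta$, and $x^*$ is the only expansion of $y$ with at most $m$ atoms. Moreover:*

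- *if $N\notin\mathcal H$, FW selects no wrong atom and converges exponentially to $x^*$;*
- *if $N\in\mathcal H$, FW converges to an expansion with more than $m$ atoms.*

We need a bound on the length of the trajectory. Its first assertion is the standard argument of [5], [6].

**Lemma 1.** *Let $\beta=1>\|x^*\|_1$. Let $\sigma_{\min}$ be the smallest nonzero singular value of $\Phi$, and put $c=(1-\|x^*\|_1)\sigma_{\min}/\sqrt n$. Then $\|r_{k+1}\|^2\le(1-c^2/4)\|r_k\|^2$, and $x_k$ has a limit with $\|x_\infty-x_k\|_1\le4\|r_k\|/c$.*

*Proof.* Since $r_k$ is in the range of $\Phi$,

$$\langle r_k,\Phi(s_k-x_k)\rangle=\|\Phi^tr_k\|_\infty-\langle r_k,y\rangle+\|r_k\|^2\ge c\|r_k\| .$$

Exact line search gives $\|r_k\|^2-\|r_{k+1}\|^2\ge\gamma_kc\|r_k\|$. It also gives $\gamma_k\ge c\|r_k\|/4$, because $c\|r_k\|\le1$ and $\|\Phi(s_k-x_k)\|\le2$. The first assertion follows. The same inequality yields $\gamma_k\le2(\|r_k\|-\|r_{k+1}\|)/c$, and we sum the bounds $\|x_{k+1}-x_k\|_1\le2\gamma_k$. ∎

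*Proof of Theorem 1.* Apply Proposition 1 with $p$ large and then $\tau$ small. Let $G_0$ be the identity matrix with additional entries $1/(2p)$ between $\Sigma$ and the wrong atoms. By item 1, $\Phi^t\Phi=G_0+O(\tau)$. Hence $m\mu=1+m_0/(2p)+O(\tau)$, while $\mathrm{ERC}=1+\tau$.

Up to scaling, the only linear relation between the atoms is $\sum_l\psi_l=(1+\tau)\sum_{j\in\Sigma}\varphi_j$. Any expansion other than $x^*$ therefore uses all $2p$ wrong atoms. By item 2 it drops at most $p$ others, so it has more than $m$ atoms.

The eigenvalues of $G_0$ are $0$ (simple), $1$ and $2$. The constant $c$ of Lemma 1 is thus bounded below as $\tau\to0$. The case $N\notin\mathcal H$ follows from that lemma.

Let $N\in\mathcal H$. When the first wrong atom is selected, the residual is $a(\sum_l\psi_l+O(\tau))$. Suppose that $l\ge1$ distinct wrong atoms have just been selected, each with a positive sign and a step $a(1+O(\tau))$. Since $\|\Phi x_k\|\le2\|y\|=O(\tau)$, the residual is $a$ times the sum of the remaining wrong atoms, up to $O(a\tau)$. In units of $a$ and up to $O(\tau)$, the correlations are then $1$ for the remaining wrong atoms, $1-l/(2p)$ on $\Sigma$, and $0$ elsewhere.

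By induction, all $2p$ wrong atoms are selected in a row. Each then has a coefficient of at least $a/2$, while the residual is $O(a\tau)$. By Lemma 1, all later iterations together move $x_k$ by $O(a\tau)$. So $x_\infty\ne x^*$. ∎

*Remark 1.* The iteration at which the first wrong atom appears, when there is one, is not bounded by any computable function of the instance. Such a bound would decide $\mathcal H$.

### B. Rate of convergence

**Theorem 2.** *For every $\delta\in(0,1)$ there are rational instances on $\mathcal T$, of fixed size and computable from $N$, with $\|\Phi^t\Phi-I\|\le\delta$, such that:*

- *if $N\notin\mathcal H$, then $f(x_k)-\min f$ decreases exponentially;*
- *if $N\in\mathcal H$, then $\limsup_k k^{1+\eta}(f(x_k)-\min f)=\infty$ for every $\eta>0$.*

*The same dichotomy holds for a computable family of rational instances of (1) with linearly independent unit atoms and $\min f>0$, without the bound on the Gram matrix.*

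*Proof.* Keep the atoms $[\Phi_\Lambda,\psi_1]$ of Proposition 1. Their Gram matrix is within $(2p)^{-1/2}+O(\tau)$ of $I$. By item 3, a run on $\mathcal T$ is also a run on (1), up to and including the first selection of $\psi_1$. This settles the case $N\notin\mathcal H$.

For $N\in\mathcal H$ we use the zigzag argument of [7], [8]. Every vertex has a value at least $f(0)>f(x_1)$, so $\gamma_k<1$ for all $k$. Let $b_k$ be the coefficient of $\psi_1$. It becomes positive and satisfies $b_{k+1}\ge(1-\gamma_k)b_k$. It tends to $0$, since $b_k\|\chi_1\|\le\|r_k\|$. Hence

$$\sum_k\gamma_k=\infty. \tag{2}$$

We have $\|r_k\|^2-\|r_{k+1}\|^2=\gamma_k^2\|\Phi(s_k-x_k)\|^2$. The last norm is eventually bounded below, because $y$ is not the image of a vertex. By the Cauchy-Schwarz inequality, $\sum_{l=k}^{2k-1}\gamma_l\le C\sqrt k\,\|r_k\|$ for large $k$. A bound $f(x_k)=O(k^{-1-\eta})$ would make these dyadic sums summable, contradicting (2).

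For the last statement, let $w_0=0,w_1,\dots,w_{m+1}$ be the images of the vertices of $\mathcal T$, and let $\bar w$ be their circumcenter. Take the atoms $(w_j-\bar w,1)$, the signal $(y-\bar w,Y)$ and $\beta=1$, with $Y$ a large integer. These atoms are independent and have a common norm, which we scale to 1 together with the signal.

The first iteration selects the atom associated with $w_0$, the point closest to $y$, and takes $\gamma_0=1$. From then on all correlations are positive. The run is therefore the previous one in barycentric coordinates, with a constant added to $f$. ∎

By Lemma 1, the limit in Theorem 1 can be approximated by running FW long enough. On $\mathcal T$, even this fails.

**Theorem 3.** *For every $\delta\in(0,1)$ there are rational instances on $\mathcal T$, of fixed size and computable from $N$, in which $x^*$ is the unique sparsest feasible expansion and FW converges. The limit is $x^*$ if $N\notin\mathcal H$. It is at $\ell_1$ distance at least $1-\delta$ from $x^*$ if $N\in\mathcal H$.*

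*Proof.* The ellipsoid $\{v:\|\Phi_\Lambda v\|=1\}$ contains a rational point, so its rational points are dense. Choose one with positive entries, and add the atom $\varphi_-=-\Phi_\Lambda v$ to $[\Phi_\Lambda,\psi_1]$. The feasible expansions now form the segment $x^*+s(v,0,1)$, $s\ge0$, which ends on the facet $\|x\|_1=1$.

Since $\|v\|_1\le2\sqrt m$, item 3 shows that $\varphi_-$ is not selected before $\psi_1$. The case $N\notin\mathcal H$ is thus unchanged, and (2) still holds when $N\in\mathcal H$.

We claim that the vertex $0$ is never selected. By item 3, this could only happen when $0<b_k<1$. All correlations would then be nonpositive. Because of $\varphi_-$, this forces $r_k\perp\operatorname{span}\Phi_\Lambda$, so that $r_k=-b_k\chi_1$. The preceding line search gives $\langle r_k,\Phi(s_{k-1}-x_k)\rangle=0$. Thus $b_k$ equals the $\psi_1$-coordinate of $s_{k-1}$, which is $0$ or $1$, a contradiction.

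It follows that $1-\|x_k\|_1=\prod_{l<k}(1-\gamma_l)\to0$. So $x_k$ converges to the other end of the segment, at distance $1-\|x^*\|_1$ from $x^*$. ∎

### C. Random signals

The experiments in [1] use Gaussian coefficients. For MP, this averaging does not remove the obstruction.

**Theorem 4.** *For every $\delta\in(0,1)$ there are a rational dictionary and a support $\Lambda$, with $\|\Phi^t\Phi-I\|\le\delta$ and $\mathrm{ERC}\le1+\delta$, for which the following number is not computable: the probability that MP, with ties broken by smallest index, selects no wrong atom when the coefficients on $\Lambda$ are independent standard Gaussians.*

The proof is in Appendix B. One might still hope that, for generic data, the selections of FW eventually become periodic. This fails already under the hypotheses of [1].

**Theorem 5.** *For every $\mu_0\in(0,1/5)$ there are $\eta,c,C>0$ with the following property. Let $\Phi$ have coherence below $1/5$ and contain three atoms whose pairwise inner products are within $\eta$ of $\mu_0$. Draw $y$ uniformly from the ball of radius $\eta\beta$ in their span. Then FW on (1) follows any prescribed sequence $s_0,\dots,s_{k-1}$ with probability at most $Ce^{-ck}$. In particular, $(s_k)$ is almost surely not eventually periodic.*

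The proof is in Appendix C.

## IV. Conclusion

No computable criterion characterizes recovery by FW with exact line search once the exact recovery coefficient may exceed 1. Nor does any characterize its exponential convergence on a simplex. Our undecidable instances are specially constructed, and for FW their dictionaries depend on the input $N$. We leave open the coherence range $\frac12\le m\mu\le1$, open-loop step sizes, and decidability for generic data.

## Appendix A. Proof of Proposition 1

The algorithm will select the support atoms in cycles, each atom once per cycle. The order within a cycle is fixed, except inside certain pairs. The order chosen in a pair is one bit of a computation.

We choose three rational parameters in turn, each small enough given the earlier ones: $t=\tau^2$, then $q$, then $\epsilon$. Put $\rho=q^2$. Constants in $O(\cdot)$ depend only on Conway's list and $p$. Those in $O_t(\cdot)$ may also depend on $t$, and those in $O_q(\cdot)$ on $t$ and $q$. None depends on $N$ or on the cycle.

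In this appendix $k$ counts cycles, and $\varepsilon_k$ denotes any quantity that is $O_q(\epsilon\rho^k)$. We take $\epsilon\le\epsilon_0\lambda^{8N}$, with $\lambda$ defined below and $\epsilon_0$ independent of $N$. This makes the construction computable from $N$.

### A. The network

Fix an integer $A\ge10$ such that each $B_i=A/\alpha_i$ is an integer and at least 4. Put $\lambda=2^{-A}$ and $\lambda_i=2^{-A-B_i}$.

We define gates $g=1,\dots,R$. Each has a rate $\lambda_g$ and an affine input $\mathrm{in}_g(z)=(\Gamma z)_g-\theta_g$, where $z\in\mathbb R^R$. They are numbered in the following order, with $i\notin H$ and $\pi\in\mathbb Z/2$.

1. *Registers:* $\mathsf S_\pi$ of rate $\lambda$, and $\mathsf F_i$ of rate $\lambda_i$.
2. *Comparators:* $\mathsf C_{i,\pi}$, of rate $t$.
3. *Logic gates* $\mathsf L_{s,0}$ and $\mathsf L_{s,1}$ for each state $s=(i,\pi,c)$ with $c\in\mathbb Z/4P$, and a *halting gate* $\mathsf h$. All have rate $t$.

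The gate $\mathsf L_{s,1}$ *rings* if $c\equiv-1\pmod4$. In that case put $i'=(c+1)/4\bmod P$. If $i'\notin H$, its successor state is $(i',\pi+1,0)$, and it *triggers* $\mathsf S_{\pi+1}$ and $\mathsf F_{i'}$. If $i'\in H$, it has no successor and triggers $\mathsf h$. Every other logic gate has the successor $(i,\pi,c+1)$.

Let $z^{(s)}$ be the sum of $z_g$ over the gates with successor $s$. The inputs are as follows.

| Gate | Input |
|---|---|
| $\mathsf C_{i,\pi}$ | $2^{6B_i+2}z_{\mathsf S_{\pi-1}}-z_{\mathsf F_i}$ |
| $\mathsf L_{s,1}$ | $z^{(s)}+z_{\mathsf C_{i,\pi}}-3/2$ |
| $\mathsf L_{s,0}$ | $z^{(s)}-z_{\mathsf C_{i,\pi}}-1/2$ |
| register or $\mathsf h$ | the sum of $z_g$ over the gates that trigger it, minus $1/2$ |

No gate reads itself. Registers and comparators are read only by later gates.

### B. The Gram matrix

The *main* indices are $0<a_1<b_1<\dots<a_R<b_R$. There are $R'=2R+1$ of them. Give them the levels $\ell_0=1$ and $\ell_{a_g}=\ell_{b_g}=t^{4g}$, and let $D=\operatorname{diag}(\ell)$. Define $W$ by

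$$W_{00}=1,\quad W_{a_ga_g}=\lambda_g,\quad W_{b_gb_g}=t,\quad W_{b_ga_g}=t^3,\quad W_{b_ga_{g'}}=\Gamma_{gg'}/t\quad(g'\ne g).$$

The entries $W_{i0}$, $i>0$, are chosen below, and all others vanish. Let $L$ be strictly lower triangular, with

$$L_{ij}=W_{ij}-(\ell_j/\ell_i)^2W_{ji}\qquad(i>j).$$

Put $\bar\xi[0]=\bar\xi[a_g]=1$ and $\bar\xi[b_g]=1-\rho t^3-t^2\theta_g$. Choose the $W_{i0}$ so that

$$(I+\rho L)\bar\xi=W\bar\xi. \tag{3}$$

Row $i$ of (3) determines $(1-\rho)W_{i0}$, and $W_{i0}=O(1/t)$ for small $q$.

Let $\tilde W=DWD^{-1}$ and $\tilde L=DLD^{-1}$. The matrix $S=\tilde W+\tilde L^t$ is symmetric and agrees with $\tilde W$ on and below the diagonal. Its diagonal entries are at least $t$, and its other entries are $O(t^3)$.

The input $N$ enters through a fictitious cycle $-1$. Let $i_0=N\bmod P$. Set $z_g(-1)=1$ for the three gates $\mathsf S_0$, $\mathsf F_{i_0}$ and $\mathsf L_{(i_0,0,0),0}$. Set $z_{\mathsf S_1}(-1)=\lambda^{8N}$, and $z_g(-1)=0$ otherwise. Define

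$$\xi_{-1}=\bar\xi+t^3\sum_gz_g(-1)e_{a_g},\qquad X_0=W\xi_{-1}=\mathbf 1+O(t^2).$$

We now write $S=VV^t$, with one *buffer* index for each column of $V$. With $\varsigma=t^{2R+3}$, the columns are:

- a *loader* $\varsigma DX_0$, with index $*$;
- $2p$ *sensors*, which form $\Sigma$: $p$ copies of $\varsigma^2e_0$, and $p$ copies of $\frac{\varsigma^2}2\big(e_0+t^{-3}(\ell_{a_{\mathsf h}}^{-1}e_{a_{\mathsf h}}-e_0)\big)$;
- the vectors $\frac{1-t}{2R'}e_0\pm c_l$ for $1\le l\le2R'^2$.

To choose the $c_l$, subtract from $S$ the matrix $(1-t)^2e_0e_0^t$ and the contributions of the loader and the sensors, which are $O(t^6)$. The remainder is positive definite by diagonal dominance. By Section II-C it equals $2\sum_lc_lc_l^t$ for rational $c_l$, some of which may be zero. Its diagonal shows that $c_l=O(1)$ and $c_l[0]=O(\tau)$.

Let $\xi=\mathbf 1+O(t)$, with $\xi[a_{\mathsf h}]=\xi[0]+t^3z$. In the order above, the entries of $V^tD\xi$ are

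$$\varsigma(1+O(t)),\qquad \varsigma^2(1+O(t)),\qquad \tfrac{\varsigma^2}2(1+z+O(t)),\qquad \tfrac1{2R'}+O(\tau). \tag{4}$$

Let $\Lambda$ consist of the main and buffer indices, so that $m_0=R'+1+4R'^2$. Let $(v_j)_{j\in\Lambda}$ be unit vectors with Gram matrix

$$K=\begin{pmatrix}I+\rho(\tilde L+\tilde L^t)&-qV\\-qV^t&I\end{pmatrix}=I+O_t(q).$$

### C. The dictionary and the signal

Take $\epsilon=(1-\omega^2)/2$, with $\omega$ rational and close to 1. Define $y$ in the span of the $v_j$ by $\langle y,v_*\rangle=\epsilon/\omega$ and $\langle y,v_j\rangle=0$ for $j\ne*$. Put

$$\varphi_*=y+\omega v_*,\qquad \varphi_j=y+v_j\quad(j\ne*).$$

All these atoms have squared norm $1+\|y\|^2$. Define the $\psi_l$ as in item 1, with the same norm. Rescaling the atoms and the signal together leaves the iterates unchanged and keeps the Gram matrix rational, so we omit the normalization. Item 1 holds.

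Put $\kappa=q\varsigma\epsilon/\omega$, and write $y=\sum_jh_jv_j$. In the system $Kh=(\epsilon/\omega)e_*$, elimination of the buffers gives

$$h_{\rm main}=\kappa D(X_0+O_t(\rho)),\qquad h_{\rm buffer}=qV^th_{\rm main}+(\epsilon/\omega)e_* .$$

Since $X_0[a_{\mathsf h}]-X_0[0]=O_t(\rho)$, formula (4) applies with $z=O(t)$. So $h$ is positive and takes different values on the two kinds of sensors. Let $h'$ be $h$ with its entry $*$ divided by $\omega$. Then $x^*=h'/(1+\|h'\|_1)=O(\epsilon)$, which proves item 2.

As long as no wrong atom has been selected, describe the residual by the *scores* $\sigma_j=\langle r,v_j\rangle/\kappa$. The correlations satisfy

$$\langle r,\varphi_j\rangle/\kappa=\sigma_j+O(\epsilon\|\sigma\|). \tag{5}$$

For all $j\ne*$, the error in (5) is the same number $\langle r,y\rangle/\kappa$.

A step toward $+e_j$ projects $r$ orthogonally to $\varphi_j-y+r$. Its step size is below 1 because $r$ is small. Since $\varphi_j-y$ is parallel to $v_j$, its effect is

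$$\sigma\longmapsto\sigma-\sigma_jKe_j+O(\epsilon\|\sigma\|^2). \tag{6}$$

Initially $\sigma=e_*/(q\varsigma)$. The first iteration thus selects the loader, after which

$$\sigma=(DX_0,0)+O_q(\epsilon). \tag{7}$$

Cycle 0 starts here. From now on the selections are analyzed through (5)–(7) only.

### D. One cycle

In cycle $k$, let $\rho^k\ell_i\xi_k[i]$ be the score of the main index $i$ when it is selected. Say that gate $g$ is *on*, and write $o_g(k)=1$, if $b_g$ is selected before $a_g$. Otherwise write $o_g(k)=0$. Put $o(-1)=0$. Define $\nu_k$, $z(k)$ and $u(k)$ by

$$\xi_k=\nu_k\bar\xi+\zeta_k,\qquad \zeta_k=\sum_g\big(t^3z_g(k)e_{a_g}+t^2u_g(k)e_{b_g}\big).$$

Let $\rho^k\ell_{a_g}t^2\,\mathrm{lead}_g(k)$ be the value of $\sigma_{b_g}-\sigma_{a_g}$ just before the first of these two indices is selected. The error in (5) is common to both. So the gate is on if its lead is positive, and off if its lead is negative.

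**Lemma 2.** *Suppose that cycles $0,\dots,k-1$ have been completed. Then FW next selects the index $0$ and the pairs $\{a_1,b_1\},\dots,\{a_R,b_R\}$ in this order, with positive signs. We have $|\nu_k-1|\le t$, $|z_g(k)|\le2$ and $u_g(k)=O(1)$. Moreover:*

*(a) For every gate,*
$$z_g(k)=\lambda_gz_g(k-1)+o_g(k-1)+O(t),\qquad \mathrm{lead}_g(k)=\mathrm{in}_g(z(k-1))+O(t).$$

*(b) If a register or comparator is off in cycles $k-1$ and $k$, then $z_g(k)=\lambda_gz_g(k-1)+\varepsilon_k$.*

*(c) For a comparator, put $w(k)=|z_g(k)|+|u_g(k)|+o_g(k)$ and $E(k)=\sum_{g'}|\Gamma_{gg'}|(|z_{g'}(k-1)|+|z_{g'}(k)|)$. Then*
$$\mathrm{lead}_g(k)=\mathrm{in}_g(z(k-1))+O(t)\big(w(k-1)+E(k)\big)+\varepsilon_k .$$
*If it is off in cycles $k-1$ and $k$, then also $w(k)\le E(k)+O(t)w(k-1)+\varepsilon_k$.*

*(d) If $o_{\mathsf h}(k-1)=0$, FW then selects each buffer once, with a positive sign, which completes the cycle. If $o_{\mathsf h}(k-1)=1$, it selects a wrong atom during this cycle, with a residual as in item 4 of Proposition 1.*

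*Proof.* We argue by induction. We also show that cycle $k$ starts with buffer scores $\rho^k\varepsilon_k$ and main scores $\rho^kD(X_k+\varepsilon_k)$, where

$$X_k=(W+J_{k-1})\xi_{k-1},\qquad J_k=t^3\sum_go_g(k)\big(e_{a_g}e_{b_g}^t-e_{b_g}e_{a_g}^t\big).$$

For $k=0$ this is (7). By (3) and the bounds for cycle $k-1$, we have $X_k=\mathbf 1+O(t)$.

*Main indices.* Measure the scores in units of $\rho^k$. A main index has score $\ell_i(1+O(t))$ before its selection and $O_t(\rho)$ after it. Buffers and wrong atoms have correlations $O(q)$ in the corresponding units. This forces the stated order.

The matrix $\tilde L+J_k$ consists of the entries $(i,j)$ of $\tilde L+\tilde L^t$ for which $j$ is selected before $i$. Since $J_k$ commutes with $D$, (6) gives $(I+\rho(L+J_k))\xi_k=X_k+\varepsilon_k$. In particular $\xi_k=\mathbf 1+O(t)$. Row $0$ reads $\nu_k=\nu_{k-1}+\varepsilon_k$, so $\nu_k=1+O_q(\epsilon)$. Subtracting $\nu_k$ times (3) yields

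$$(I+\rho L)\zeta_k=W\zeta_{k-1}+J_{k-1}\xi_{k-1}-\rho J_k\xi_k+\varepsilon_k. \tag{8}$$

Fix $g$, and write $a=a_g$, $b=b_g$. A superscript $-$ refers to cycle $k-1$, and no superscript to cycle $k$. Put

$$\phi=\rho t^{-3}\sum_{0<j<a}L_{aj}\zeta_k[j],\qquad \phi'=\rho\sum_{g'<g}\Gamma_{gg'}z_{g'} .$$

Column $b$ of $W$ has only its diagonal entry, so $L_{bj}=W_{bj}$ for $j<b$. Rows $a$ and $b$ of (8) are therefore

$$z_g=\lambda_gz_g^-+o_g^-\xi^-[b]-\rho\,o_g\xi[b]-\phi+\varepsilon_k,$$

$$u_g=(\Gamma z^-)_g+tu_g^-+t^4z_g^--t\,o_g^-\xi^-[a]+\rho t\,o_g\xi[a]-\rho t^4z_g-\phi'+\varepsilon_k .$$

When the pair is reached, the score of $i\in\{a,b\}$, divided by $\rho^k\ell_i$, is $X_k[i]-\rho\sum_{j<a}L_{ij}\xi_k[j]+\varepsilon_k$. Using (3) and $\bar\xi[b]+\rho t^3-\bar\xi[a]=-t^2\theta_g$, we get

$$\mathrm{lead}_g=(\Gamma z^-)_g-\nu_k\theta_g+tu_g^-+(t^4-t\lambda_g)z_g^--t\,o_g^-(\xi^-[a]+\xi^-[b])-\phi'+t\phi+\varepsilon_k .$$

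Both $\phi$ and $\phi'$ are $O_t(\rho)$. These three identities give (a). They also preserve the bounds $|z_g|\le2$ and $|u_g|\le1+2\sum_{g'}|\Gamma_{gg'}|$.

A register or comparator is read only by later gates, so for it $\phi=0$ exactly. A comparator also has $\theta_g=0$ and $\lambda_g=t$. This gives (b) and (c).

*Buffers.* Let $d=\rho^kD\xi_k$. Up to $\rho^k\varepsilon_k$, the main scores are now $-\rho(\tilde L+J_k)^td$ and the buffer scores are $qV^td$. The latter are given by (4), with $z=z_{\mathsf h}(k)=o_{\mathsf h}(k-1)+O(t)$.

Selecting a buffer resets its score and leaves the other buffer scores unchanged, up to the error in (6). The main scores remain $O_t(\rho^{k+1})$, which is negligible compared with any unselected buffer. The correlation of a wrong atom is $1+\tau$ times the mean correlation of the sensors. Hence all buffers other than the sensors are selected first.

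Now use the unit $q\varsigma^2\rho^k$. If $o_{\mathsf h}(k-1)=1$, all sensors have score $1+O(\tau^2)$, and all other scores are $O(\tau^2)$. A wrong atom has correlation $1+\tau+O(\tau^2)$ and is selected. Item 4 of Proposition 1 holds with $a=\kappa q\varsigma^2\rho^k$.

If $o_{\mathsf h}(k-1)=0$, the two kinds of sensors have scores $1+O(t)$ and $\frac12+O(t)$. A wrong atom has absolute correlation at most $\frac34+O(\tau)$ while sensors of the first kind remain, and at most $\frac14+O(\tau)$ afterwards. So all sensors are selected. Up to $\rho^k\varepsilon_k$, the main scores become

$$\rho\big(VV^t-\tilde L^t+J_k\big)d=\rho^{k+1}D(W+J_k)\xi_k .$$

The error constants do not grow from cycle to cycle. Indeed, $\xi_k$ records the actual main steps, and each buffer has just been reset, so its remaining score is $O(\epsilon\rho^{2k})$ by (6). This closes the induction. ∎

In each phase, the scores not known to be positive are $O_t(q)$ times the selected one. Together with (5), this proves item 3 of Proposition 1.

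### E. The computation

Put $k_0=-2$ and $k_j-k_{j-1}=8N_j$ for $j\ge0$, as long as the orbit is defined. By convention, the three gates with $z_g(-1)=1$ are the ones that are on in cycle $-2$.

For a gate of rate $t$, Lemma 2(a) gives $z_g(k)=o_g(k-1)+O(t)$. A gate other than a comparator reads only gates of rate $t$, and its input takes values in $\mathbb Z+\frac12$ on Boolean vectors. Hence, for every such gate,

$$o_g(k)=1\iff \mathrm{in}_g(o(k-2))>0. \tag{9}$$

In particular, only comparators can be on in odd cycles.

**Lemma 3.** *Let $i=N_j\bmod P\notin H$, and let $k_j+2\le k\le k_{j+1}-4$. Suppose that, up to and including cycle $k$, the gate $\mathsf F_i$ was last on in cycle $k_j$ and $\mathsf S_{j-1}$ was last on in cycle $k_{j-1}$. For $j=0$, this means that both have been off since cycle 0. Then $\mathsf C_{i,j}$ is on in cycle $k$ if and only if $k=k_{j+1}-4$.*

*Proof.* By Lemma 2(a), one cycle after a register was on, its value is within $2^{-9}+O(t)$ of 1. It then decays as in Lemma 2(b). Since $\rho$ is much smaller than every rate, the accumulated relative error is $O_q(\epsilon)$. For the initial value $\lambda^{8N}$ of $\mathsf S_1$, it is $O_q(\epsilon_0)$.

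The two terms in the comparator's input at $z(k-1)$ are therefore within 10% of

$$\mathcal S_k=2^{6B_i+2}\lambda^{k-k_{j-1}-2}\qquad\text{and}\qquad \mathcal F_k=\lambda_i^{k-k_j-2}.$$

Since $AN_j=B_iN_{j+1}$,

$$\mathcal S_k/\mathcal F_k=4\cdot2^{B_i(k+4-k_{j+1})}.$$

This ratio is $4$ at $k=k_{j+1}-4$, and at most $1/4$ before.

Put $Z_k=\mathcal S_k+\mathcal F_k$. Then $Z_{k_j+2}\ge1$, $Z_{k+1}\ge\lambda_iZ_k$ and $E(k)\le3Z_k$. Also $|\varepsilon_k|\le tZ_k$, because $Z_k\ge\lambda_i^k$.

We prove the conclusion by induction on $k$, together with the bound $w(k-1)\le C'Z_k$, where $C'\ge4/\lambda_i$ is independent of $t$. For $k=k_j+2$ and $k=k_j+3$, this bound follows from $w=O(1)$. Whenever it holds, Lemma 2(c) gives

$$\mathrm{lead}_g(k)=\mathrm{in}_g(z(k-1))+O(t)Z_k ,$$

and the lead has the sign of $\mathcal S_k-\mathcal F_k$. If the comparator is off in cycles $k-1$ and $k$, the same lemma gives $w(k)\le4Z_k\le C'Z_{k+1}$. ∎

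We can now follow the run by induction on the cycle. Suppose that the gates other than comparators that are on in cycle $k_j$ are $\mathsf S_j$, $\mathsf F_i$ and one logic gate with state $(i,j,0)$. This holds for $j=0$.

By (9), exactly one logic gate is on in cycle $k_j+2c$, with state $(i,j,c)$, until a ringing gate comes on. No register is triggered in the meantime. A ringing gate comes on exactly when $c\equiv-1\pmod4$ and $\mathsf C_{i,j}$ was on in cycle $k_j+2c-2$. By Lemma 3, this first happens for $c=4N_{j+1}-1$, so that $i'=N_{j+1}\bmod P$.

If $i'\notin H$, the induction hypothesis holds again in cycle $k_{j+1}$. If $i'\in H$, the gate $\mathsf h$ is on in that cycle. Thus $\mathsf h$ is ever on if and only if $N\in\mathcal H$, and Lemma 2(d) proves item 4. ∎

## Appendix B. Proof of Theorem 4

Construct $K$ as in Appendix A for one fixed input. Take the atoms $\varphi_j=v_j$ and a single wrong atom $\psi_1$, defined from them as in Proposition 1. For large $p$ and small $\tau$, this dictionary has the required Gram matrix and ERC.

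For MP, (5) and (6) hold without error, with $\kappa=1$. After (7), the analysis used the loader only through (4). It therefore applies to this fixed dictionary with the vector $X_0$ of any input $N$.

Let $Q_N$ be the open rational parallelepiped of coefficient vectors $h$ such that

$$\|Kh-(DX_0,0)\|_\infty<\epsilon_0\lambda^{8N}.$$

Let $U$ be the set of coefficient vectors for which MP selects the wrong atom. Then $Q_N\subset U$ if $N\in\mathcal H$, and $Q_N\cap U=\emptyset$ otherwise.

The set on which the wrong atom is selected within $k$ steps is a finite union of rational polyhedra, computable from $k$. Hence $\Pr(U\cap Q_N)$ and $\Pr(U\setminus Q_N)$ are limits of nondecreasing computable sequences, uniformly in $N$. If their sum $\Pr(U)$ were computable, each of them would be. But $\Pr(U\cap Q_N)$ is either $0$ or $\Pr(Q_N)>0$, so we could decide $\mathcal H$. ∎

## Appendix C. Proof of Theorem 5

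Take $\beta=1$. By [1, Theorem 1], only the three given atoms are selected, so we work in their span $\mathbb R^3$. Constants depend only on $\mu_0$.

*Step 1: MP on equiangular atoms.* Suppose that the three inner products equal $\mu_0$. After a step of MP, one correlation is zero. Call the other two $a$ and $b$, with $|a|\ge|b|$, and consider the positive definite form

$$Q(a,b)=b^2-\mu_0ab+\mu_0a^2 .$$

The next step produces the pair $(a',b')=(b-\mu_0a,-\mu_0a)$. Direct computation gives

$$Q(a',b')=\mu_0Q(a,b),\qquad Q(b',a')=Q(a',b')-(1-\mu_0)(b'^2-a'^2).$$

The value of $Q$ on the ordered pair is thus multiplied by at most $\mu_0$, with equality only if $|a'|\ge|b'|$.

While equality holds, the ratio $s=a/b$ satisfies $|s|\ge1$, and two steps map it to $\Theta(s)=1+s/(1-\mu_0s)$. The underlying linear map preserves $Q$ up to a factor, so $\Theta$ is conjugate to a nontrivial rotation of the projective line. Every orbit of $\Theta$ therefore meets the arc $[-\frac12,\Theta(-\frac12)]\subset(-1,1)$ within a bounded time. Equality can thus hold only for a bounded number of consecutive steps.

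By compactness, $Q$ contracts by a uniform extra factor over each sufficiently long block of steps. By equivalence of norms, there is then $T$ such that every run of MP, with any tie-breaking, satisfies $\|r_{k+T}\|^2\le\frac14\mu_0^T\|r_k\|^2$ for $k\ge1$.

*Step 2: passing to FW.* A step of FW differs from the corresponding step of MP by $O(\eta\|r_k\|)$. After a step toward the signed atom $w$, the line search gives

$$\langle r,w-y\rangle=-\|r\|^2. \tag{10}$$

For small $\eta$, consecutive atoms therefore differ, and no residual vanishes unless $r_1=0$, which has probability zero. As $\eta\to0$, normalized blocks of $T$ steps accumulate only on runs of MP from Step 1. Hence, for small $\eta$,

$$\|r_{k+T}\|^2\le\tfrac13\mu_0^T\|r_k\|^2\qquad(k\ge1). \tag{11}$$

*Step 3: separation of two runs.* Let the runs for $y$ and $y'$ select the same vertices. Write $\hat r=r/\|r\|$, and put

$$d_k=\|\hat r_k\times\hat r'_k\|,\qquad \Delta_k=\|y-y'\|+\big|\|r_k\|-\|r'_k\|\big| .$$

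Both unit residuals have a correlation bounded below with the same signed atom. So they are not nearly opposite, and $e=\hat r_k'-\hat r_k$ satisfies $\|e\|=O(d_k)$.

For a fixed block of $T$ vertices, $r_{k+T}=\|r_k\|F(\hat r_k,\|r_k\|,y)$. Here $F$ is smooth, and $F(\cdot,0,0)$ is the product $\Pi$ of the corresponding orthogonal projections. Its values $F$ and $F'$ on the two runs satisfy

$$F\times F'=F\times(F'-F)=\Pi\hat r_k\times\Pi e+O(\eta d_k+\Delta_k).$$

By (10), the components of $\hat r_k$ and $e$ along the preceding atom are $O(\eta)$ and $O(\eta d_k+\Delta_k)$. On the plane orthogonal to that atom, $\Pi$ multiplies areas by the product of the successive inner products, which is $\mu_0^T+O(\eta)$. Hence $\|F\times F'\|=\mu_0^Td_k+O(\eta d_k+\Delta_k)$. With (11), this gives

$$d_{k+T}\ge2d_k-O(\Delta_k).$$

Since $\|F\|\le1$ and $\|r'_k\|\le\eta$, we also have

$$\Delta_{k+T}\le\Delta_k+O(\eta)(d_k+\Delta_k).$$

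For small $\eta$, the condition $\Delta_k\le\sqrt\eta\,d_k$ is thus preserved, and it implies $d_{k+T}\ge\frac32d_k$.

The first step of FW projects $y$ exactly on the plane orthogonal to the first selected atom. If $y'$ is obtained from $y$ by a rotation about that atom, then $\Delta_1=O(\eta d_1)$, so the condition holds at $k=1$. Sharing the first $k$ vertices then forces $d_1\le(2/3)^{\lfloor(k-2)/T\rfloor}$.

On each circle about this axis, the signals that follow a prescribed sequence thus have exponentially small angular measure. Integrating over the circles proves the bound. The last assertion follows because there are only countably many eventually periodic sequences. ∎
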